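\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Rehearse}{\textsc{Rehearse}}
\newcommand{\Grow}{\textsc{Grow}}
\newcommand{\Rouse}{\textsc{Rouse}}

\title{Multi-Hop Wakeup under Costly Collisions:\\ Polylogarithmically Many Collision Slots Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a multi-hop radio network, contention arises at every hop, so a delay of $\C$ per collision threatens to multiply the running time of any global task by $\C$. We show that this delay can be made additive.

We consider undirected networks of unknown topology without collision detection. Nodes share a clock, know upper bounds $N$ and $D$ on the size and the diameter, and may switch off their receivers. A slot is charged $\C$ if some listening node, anywhere in the network, has two or more sending neighbors. We give a randomized set-up that runs for $\Ot(D)$ slots, of which only $\polylog N$ can contain a collision. With high probability it elects a leader and builds a tree over which any one node can broadcast in $\Ot(D)$ slots without collisions. Broadcast and leader election therefore cost $\Ot(\C+D)$ in total. After a successful set-up, wakeup against an adaptive adversary has expected latency $\Ot(D+\sqrt{\C})$ and expected collision cost $O(\sqrt{\C})$.

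For networks of size polynomial in $D$ and $\C$, we prove that the broadcast bound is optimal up to polylogarithmic factors. So is the wakeup bound, among algorithms in which only awake nodes send after the set-up. Letting nodes send before they are woken is essential: otherwise the total cost is $\Omega(D\C)$.
\end{abstract}

\section{Introduction}

In the wakeup problem, an adversary activates some devices, and these must pass a signal to all the others. Biswas and Young~\cite{BY26} study the problem on a single shared channel where each collision causes a delay of $\C$. They measure the number of slots, or \defn{latency}, and the accumulated delay, or \defn{collision cost}. When $\C$ is large compared with the logarithm of the number of devices, their algorithm \textsc{Lowball} has expected collision cost $O(\sqrt{\C})$ and expected latency not much larger.

In many wireless networks the signal must be relayed. The classical approach runs a randomized contention procedure at every hop and crosses a network of diameter $D$ in $\Ot(D)$ slots~\cite{BGI92}. Any of these slots may contain a collision, so the resulting bound on collision cost is $\Ot(D\C)$. Sending more cautiously does not remove the problem. One hop may have many receivers, each with its own set of contenders, and then some receiver is likely to be unlucky. This leads to our question: {\it Must the cost of collisions be paid again at every hop?}

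The answer is yes if nodes stay silent until they are woken, and no if they may prepare. In the second case, a polylogarithmic number of collision slots is enough for the whole network, whatever its diameter.
\medskip

\noindent{\bf Why Collision Slots Matter.} How far the delay from a collision spreads depends on the system. It may hold up one receiver, a neighborhood, or a network that runs in lockstep. We charge for the last and worst of these. Moreover, the slots of our set-up that can contain a collision are fixed in advance. Inserting $\C$ idle slots after each of them gives broadcast and leader election in $\Ot(D+\C)$ elapsed time, even if every collision disables the entire network for $\C$ slots.

\subsection{Model and Notation}

The network is a connected undirected graph $G$ with $n$ nodes. Nodes know the integer $\C\ge1$, a bound $N\ge n$, and a bound $D$ on the diameter, with $1\le D\le N$. They know nothing else about $G$, not even their own neighbors. They have private randomness, need no identifiers, and share a slot count that starts at $1$.
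\medskip

\noindent{\bf Communication.} In each slot, a node sends an $O(\log N)$-bit message, listens, or idles with its receiver off. A listener receives a message if exactly one of its neighbors sends. If two or more send, it suffers a \defn{collision}, which it cannot tell from silence. Senders get no feedback. This is the usual radio network model with an idle action~\cite{CD21,DH22}.
\medskip

\noindent{\bf Adversarial Activations.} Before each slot, an adaptive adversary that has seen the execution so far may activate any nodes. A node is \defn{awake} once it has been activated or has received the wakeup signal from an awake node. A node that is not yet awake still runs the algorithm, and it may send control messages. An algorithm is \defn{silent} if only awake nodes ever send. Broadcast is the case of a single activated node whose signal carries a message.
\medskip

\noindent{\bf Metrics.} Latency is the number of slots from the first activation until all nodes are awake. A \defn{collision slot} is one in which at least one listener suffers a collision. The collision cost is $\C$ times the number of collision slots up to the time when all nodes are awake. As in~\cite{BY26}, each such slot is charged once, and charges give no feedback. On a complete graph with at least one listener, this is the charge used in~\cite{BY26}. Transmissions that overlap only at nodes that are not listening are not charged. The \defn{total cost} is latency plus collision cost.
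\medskip

\noindent{\bf Notation.} Let $\lambda=\lceil\lg N\rceil$. We may assume that $N$ exceeds a suitable constant. The notation $\Ot$ hides powers of $\lambda$, whose exponents are large and have not been optimized. An event holds with high probability (w.h.p.) if it fails with probability at most $N^{-a}$, for any constant $a$ fixed in advance.

\subsection{Our Results}

\noindent{\bf Upper Bounds.} Our main result is a set-up that does not depend on $\C$.

\begin{theorem}\label{thm:setup}
\Rehearse{} runs for $\Ot(D)$ slots, and collisions can occur only in $\polylog N$ of them, which are fixed in advance. With high probability, it elects a leader and builds a spanning tree of depth $O(D\log^2N)$. After this, any one node can deliver an $O(\log N)$-bit message to all nodes in $\Ot(D)$ slots with no collision.
\end{theorem}

The tree also handles many sources that are unaware of one another. The collision cost is then of the same order as for \textsc{Lowball} on a single channel.

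\begin{theorem}\label{thm:wakeup}
Suppose that \Rehearse{} has succeeded. Against any adaptive adversary, \Rouse{} solves wakeup with probability $1$, and only awake nodes send in it. Its expected latency is $\Ot(D+\sqrt{\C})$ and its expected collision cost is $O(\sqrt{\C})$. If the set-up is charged as well, and activations may occur during it, the expected total cost is $\Ot(D+\C)$.
\end{theorem}

\noindent{\bf Lower Bounds.} The following bounds hold even if nodes have distinct identifiers, messages have unbounded size, and listeners can detect collisions.

\begin{theorem}\label{thm:lower}
Let $D\ge4$. Each network below has diameter at most $D$.
\begin{enumerate}[leftmargin=15pt]
\item For every algorithm, there is a network with $O(D+\C^4)$ nodes on which one activation leads to total cost $\Omega(D+\C)$ with probability at least $1/2$.
\item For every silent algorithm, there is a network with $O(D\C^4)$ nodes on which one activation leads to total cost $\Omega(D\C)$ with probability at least $1/7$.
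\item For every algorithm in which only awake nodes send after a set-up of fixed length, there are a network with $O(D+\sqrt{\C})$ nodes and a randomized adversary that force expected total cost $\Omega(D+\sqrt{\C})$ after the set-up.
\end{enumerate}
\end{theorem}

When $N$ is large enough to admit these networks, the total cost of wakeup is thus determined up to polylogarithmic factors in all three settings.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
Silent throughout & $\Ot(D\C)$, from~\cite{BGI92} & $\Omega(D\C)$\\
Set-up allowed and charged & $\Ot(D+\C)$ & $\Omega(D+\C)$\\
Silent after an uncharged set-up & $\Ot(D+\sqrt{\C})$ & $\Omega(D+\sqrt{\C})$\\
\bottomrule
\end{tabular}
\end{center}

We assume a common clock and a bound on $n$, whereas \cite{BY26} assumes neither, although its large-$\C$ regime amounts to knowing such a bound. Our theorems therefore do not replace its results for local clocks.

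\section{Related Work}

Anderton et al.~\cite{ACY21} show that the delay from collisions affects the performance of backoff algorithms. Per-collision costs have since been analyzed for contention resolution~\cite{BCY24}, static wakeup~\cite{BY25}, and dynamic wakeup~\cite{BY26}, all on a single channel.

Without collision costs, silent randomized broadcast takes $\Theta(D\log(n/D)+\log^2n)$ slots~\cite{ABLP91,KM98,CR06,KP05}. Haeupler and Wajc~\cite{HW16} and Czumaj and Davies~\cite{CD21} improve on this by letting uninformed nodes send. In that model the gain can only be polylogarithmic, since $D$ slots are always needed. With costly collisions, our results show that it is polynomial.

Broadcast schedules that avoid collisions have long been studied for known topologies~\cite{CK85,GPM03}. For unknown topologies, Ghaffari et al.~\cite{GHK15} construct efficient schedules in $\Ot(D)$ slots. Dani and Hayes~\cite{DH22} perform breadth-first search in $\Ot(D)$ slots with polylogarithmic energy. Each node then suffers few collisions, but different nodes suffer them at different times. To our knowledge, no earlier $\Ot(D)$-time algorithm for unknown networks comes with a bound on collision slots that is better than its running time.
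\medskip

\noindent{\bf Techniques.} We use clustering by exponential shifts~\cite{MPX13,MPVX15}, adapted to radio networks in~\cite{HW16}, as well as pairwise covers~\cite{Coh98} and tree contraction~\cite{MR85}. Rozho\v{n} et al.~\cite{RGHZL22} use clusterings at small scales to compute accurate distances, and then use those distances to cluster at the next scale. We follow this outline but replace their continuous optimization.

The closest idea to our replacement is the streaming algorithm of Assadi, Hoppenworth and Sundaresan~\cite{AHS25}. It samples edges, computes distances in the sample together with a spanner, and doubles the weight of every edge that violates the triangle inequality, in the manner of Clarkson~\cite{Cla95}. We cannot include a spanner, since a node may have too many spanner neighbors to hear them all. The new ingredients are a sampling lemma that holds separately at each vertex and each tree root, and a multi-scale argument that takes the place of the spanner.

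Our wakeup algorithm runs a growing phase in the style of \textsc{Lowball} on an emulated single channel. Such emulations go back to~\cite{BGI91}, and our way of reversing a successful transmission resembles the acknowledgments of~\cite{BII93}.

\section{Algorithm Specification}\label{sec:spec}

Each node first draws an identifier of $O(\lambda)$ bits. These are distinct w.h.p. Every procedure runs for a prescribed number of slots, even if an earlier one has failed.
\medskip

\noindent{\bf Open Slots and Sweeps.} \Rehearse{} has two kinds of slots. In an \defn{open} slot, nodes contend at random, and every node that does not send listens. If $v$ receives from $u$ in open slot $s$, we call $(u,v)$ a \defn{link} with label $s$. Let $S$ be the total number of open slots.

All other slots belong to \defn{sweeps}. A sweep has one slot for each open slot executed so far. In the slot corresponding to $s$, the nodes that sent in $s$ may send, the nodes that received in $s$ listen, and all others idle. Thus, in one sweep, each node can pass a message along all of its outgoing links.
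\medskip

\noindent{\bf Cells.} The set-up first partitions $G$ into connected \defn{cells} of radius at most $r=\Theta(\lambda)$. A cell takes the identifier of its center, and all of its nodes keep a copy of its state. Let $\Gamma$ be the graph obtained by contracting every cell. Its diameter is at most $D$. Section~\ref{sec:prelim} constructs the cells and implements three operations on $\Gamma$. All values in these operations have $O(\lambda)$ bits.
\begin{itemize}[leftmargin=15pt]
\item \defn{Poll.} Each cell announces a value. Each node learns the announcements of the cells that meet its neighborhood, and then proposes a number. Each cell learns the largest proposal among its nodes.
\item \defn{Wire step.} In advance, each cell names $\polylog N$ adjacent cells. In a wire step, each cell announces a value and learns the announcements of the cells it named.
\item \defn{Tree maximum.} Given a rooted forest in $\Gamma$ and distinct keys on the cells, each cell learns the largest key in its tree. Each proper ancestor of the owner of that key learns which of its children leads to the owner.
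\end{itemize}

\noindent{\bf Covers.} Fix an integer $\alpha=\Theta(\lambda)$ with a sufficiently large constant.

\begin{definition}
For $j\ge1$, a \defn{cover at scale $j$} is a list of rooted spanning forests of $\Gamma$, each of depth at most $\alpha2^j$, such that any two cells at distance at most $2^j$ belong to a common tree of some forest. Each cell knows its parent in each forest.
\end{definition}

\Rehearse{} builds covers at scales $1,\ldots,J^*$, where $J^*=\max\{1,\lceil\lg D\rceil\}$. Suppose that scales $1,\ldots,J$ are done, for some $J\ge0$. A \defn{funnel} is one of the following rooted trees.
\begin{itemize}[leftmargin=15pt]
\item The star of a cell $Z$. Its root is $Z$, its \defn{members} are the cells adjacent to $Z$, and its \defn{height} is $1$. The initial weight of a member $Y$ is the number of nodes of $Z$ that have a neighbor in $Y$.
\item A tree from the cover at a scale $i\le J$. Its members are all of its cells, and its height is defined as $\alpha2^i$. Every member has initial weight $1$.
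\end{itemize}
Weights are kept separately for each funnel. Let $\nu=\Theta(\lambda)$ be the bound in Lemma~\ref{lem:violations}, and set
$$
R=2^{J+1},\qquad L=\alpha R,\qquad T=24\alpha^2\nu\lambda .
$$

\noindent\underline{\it Procedure \Grow.} All weights are set to their initial values. Each cell $Z$ draws an exponential variable $E_Z$ with mean $8R$ and takes the start time $\sigma(Z)=\max\{0,L-\lfloor E_Z\rfloor\}$. Then, in each round $t=1,\ldots,T$:
\begin{enumerate}[leftmargin=15pt]
\item Every funnel with members draws $T$ of them independently, with probability proportional to weight.
\item Let $H_t$ be the directed graph on the cells with the following arcs. It has every arc from a parent to a child in the existing covers. For every drawn member, it also has the path from that member to the root of its funnel.
\item The cells compute the labels
$$
d_t(Z)=\min_Y\bigl(\sigma(Y)+\dist_{H_t}(Y,Z)\bigr).
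$$
A cell with $d_t(Z)=\sigma(Z)$ becomes a root. Any other cell takes as its parent an in-neighbor in $H_t$ whose label is smaller by one. This is the forest of round $t$.
\item A member $Y$ of a funnel with root $X$ and height $\Delta$ is \defn{violated} if $d_t(X)>d_t(Y)+\Delta$. The weight of each violated member is doubled.
\end{enumerate}
The cover at scale $J+1$ consists of all forests produced by $\Theta(\lambda)$ independent runs of \Grow.
\medskip

\noindent\underline{\it Completing the set-up.} The cells compute the tree maximum of their identifiers in every forest at scale $J^*$. Let $Z^*$ be the cell with the largest identifier. Its center is the leader. For wire steps, each cell names its parent in each of these forests. If it is a proper ancestor of $Z^*$ in a forest, it also names the child leading to $Z^*$.

Finally, the leader starts a breadth-first search along links, lasting
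$$
h=r+4\alpha D(2r+1)
$$
sweeps. Every other node $v$ records its depth and the label $s(v)$ of the link over which it was first reached. The tail of that link is its parent.
\medskip

\noindent\underline{\it Algorithm \Rouse.} A \defn{reverse sweep} has one slot for each open slot $s$. In that slot, the nodes that sent in $s$ listen, and a node $v$ may send only if $s(v)=s$. Let
$$
m=\max\{h,\ \lambda S,\ \lceil\sqrt{\C}\rceil\}.
$$
Time after the set-up is divided into \defn{phases}, each consisting of \defn{epochs} $i=0,\ldots,\lambda$. The \defn{participants} of a phase are the nodes that are awake when it begins. An epoch has $m+h$ reverse sweeps followed by $h$ sweeps.

In epoch $i$, each participant launches a token with probability $2^{i-\lambda}$ and gives it a uniformly random \defn{ticket} $j\in\{1,\ldots,m\}$. A participant at depth $d\ge1$ sends its token, which is just the wakeup signal, in reverse sweep $j+h-d$. A node other than the leader that receives a token forwards it in the next reverse sweep. If the leader is awake after the reverse sweeps, it uses the $h$ sweeps to wake all nodes and tell them to stop.

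\subsection{Context and Overview}

\noindent{\bf Replaying a Success.} A transmission that was received once can be repeated safely any number of times. Each open slot thus gives every node at most one incoming link, which is collision-free from then on. With $\polylog N$ open slots, a node can acquire only $\polylog N$ such links. They must be chosen so that short paths lead from the leader to every node.
\medskip

\noindent{\bf Two Baselines.} Breadth-first search finds the right links, but it needs new open slots for each of its $D$ layers. Repeatedly forming and contracting clusters, as in~\cite{AKPW95}, needs far fewer open slots. However, it loses a logarithmic factor in depth at each level, and these losses multiply.
\medskip

\noindent{\bf Keeping the Depth Small.} In \Grow, every cell has few in-neighbors in $H_t$, so exact distances in $H_t$ can be computed by sweeps alone. Reweighting ensures that each member of each funnel is rarely violated. In a typical round, most edges of a fixed shortest path are therefore not violated, and the others can be bypassed through trees from earlier covers. The labels are then accurate enough to cluster at the next scale with the same $\alpha$. The quality of the earlier covers affects the number of rounds $T$, but not the depth of the new cover.

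\section{Upper-Bound Analysis}

\subsection{Preliminaries and Helper Lemmas}\label{sec:prelim}

\begin{lemma}\label{lem:sweep}
No sweep contains a collision. If a listener has a sending neighbor in a reverse sweep, that neighbor is its child.
\end{lemma}
\begin{proof}
A listener in the sweep slot corresponding to $s$ had exactly one sending neighbor in $s$, and no other neighbor may send. In the reverse slot for $s$, let $u$ listen while its neighbor $v$ sends. Then $u$ sent in $s$, and $v$ received from its parent in $s$. Hence that parent is $u$. \qed
\end{proof}

The next fact is a rounded form of a lemma in~\cite{MPVX15}.

\begin{lemma}\label{lem:shift}
Let $Y_u=\lfloor E_u\rfloor-c_u$, where the finitely many $E_u$ are independent exponentials with mean $\mu$ and the $c_u$ are integers. For integers $g\ge0$ and $j\ge1$, the probability that more than $j$ indices satisfy $Y_u\ge\max_wY_w-g$ is at most $((g+1)/\mu)^j$.
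\end{lemma}
\begin{proof}
Let $y$ be the $(j+1)$-th largest of the values $E_u-c_u$. The event implies that the $j$ larger values are all below $y+g+1$. Condition on $y$, on the index attaining it, and on the set of indices with larger values. By memorylessness, those $j$ values are independent, and each is distributed as $\max\{y,-c_u\}$ plus an exponential with mean $\mu$. Each is below $y+g+1$ with probability at most $(g+1)/\mu$. \qed
\end{proof}

All open slots are spent in the procedure \textsc{Decay}~\cite{BGI92}. For each $i=1,\ldots,\lambda$, every contending node sends with probability $2^{-i}$ in each of $\Theta(\lambda)$ slots. A node with $x\ge1$ contending neighbors receives a message with probability at least $1/8$ in each slot with $2^{i-1}\le x<2^i$. It therefore receives some message w.h.p. The set-up calls \textsc{Decay} only $\polylog N$ times, so we assume from now on that every call succeeds at every node.

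\begin{lemma}\label{lem:cells}
Using $\polylog N$ open slots, the nodes can form cells with the following properties w.h.p. Every node is reached from its center by a path of at most $r$ links inside its cell. The closed neighborhood of every node meets $O(\lambda)$ cells.
\end{lemma}
\begin{proof}
Each node $u$ draws $\delta_u=\lfloor E_u\rfloor$, where $E_u$ is exponential with mean $6$. Choose $r=\Theta(\lambda)$ so that all $\delta_u\le r$ w.h.p. In each step $t=0,\ldots,r$, the nodes already in cells announce their cells by \textsc{Decay}, and every other node joins the first cell it hears. After that, any unassigned node $u$ with $r-\delta_u=t$ becomes a center.

A node is assigned at most one step after any of its neighbors. Also, it is joined to its center by a path of links along which assignment times strictly increase. Hence $v$ is assigned in step
$$
\tau_0(v)=\min_u\bigl(r-\delta_u+\dist_G(u,v)\bigr),
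$$
its center attains this minimum, and the path has at most $r$ links. If the cell with center $c$ meets the closed neighborhood of $v$ at $x$, then
$$
r-\delta_c+\dist_G(c,v)\le\tau_0(x)+1\le\tau_0(v)+2 .
$$
By Lemma~\ref{lem:shift} with $g=2$ and $\mu=6$, more than $j$ nodes $c$ satisfy this with probability at most $2^{-j}$. Take $j=\Theta(\lambda)$ and a union bound over $v$. \qed
\end{proof}

\begin{lemma}\label{lem:ops}
A poll takes $\polylog N$ open slots. Preparing a choice of named cells takes $\polylog N$ open slots, after which each wire step takes $\polylog N$ sweeps and no open slots. If $Z$ has named $Y$, then every node of $Z$ is reached from some node of $Y$ by a path of at most $2r+1$ links.
\end{lemma}
\begin{proof}
Suppose that nodes hold $O(\lambda)$-bit strings, with at most two distinct strings held in each cell. By Lemma~\ref{lem:cells}, the neighbors of any node hold at most $w=O(\lambda)$ distinct strings. Fix a family of $O(w^2\lambda)$ sets of strings such that, among any $w$ or fewer strings, each is the only one in some set of the family. A random family in which each set includes each string with probability $1/w$ has this property, by a union bound; see also~\cite{CMS03}. For each set in the family, every node holding a string from that set sends one such string by \textsc{Decay}. Every node then learns all strings held by its neighbors. We call this an \emph{exchange}.

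In a poll, one exchange delivers the announcements, tagged with cell identifiers. The largest proposal is then found bit by bit, starting with the most significant. The nodes still in contention whose next bit is $1$ flood the identifier of their cell for $2r$ exchanges, and each node keeps only the identifier of its own cell. All nodes of the cell thereby learn the next bit of the maximum.

To prepare wires, do the following for each position $i$ in the lists of named cells. Every node starts with the identifier of its own cell. For $2r+1$ exchanges, each node of a cell $Z$ keeps and forwards only the identifiers of $Z$ and of the $i$-th cell $Y$ named by $Z$. The identifier of $Y$ enters $Z$ in the first exchange and reaches all of $Z$ in $2r$ more. Every reception created a link, which proves the last claim.

A wire step repeats this flooding for each $i$, with the announcements attached to the identifiers and with a sweep in place of each exchange. By induction on the exchanges, each node obtains every identifier that it obtained during the preparation. \qed
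\end{proof}

\begin{lemma}\label{lem:treemax}
In a forest of depth at most $\Delta$, where $\Delta\ge1$, a tree maximum takes $\polylog N$ open slots and $\Ot(\Delta)$ sweeps.
\end{lemma}
\begin{proof}
Each cell stores the largest key it has seen and the child, if any, from which that key came. Initially, each cell has seen only its own key, and all cells are \emph{live}. Repeat the following stage $\lambda+1$ times.
\begin{enumerate}[leftmargin=15pt]
\item By two polls, each live cell learns the largest and smallest identifiers of its live children. A cell with no live child is \emph{finished}. A cell with exactly one names that child.
\item Run $\Delta$ wire steps. When a cell hears that its named child is finished, it takes in that child's stored key and becomes finished.
\item By a poll, each live cell takes in the largest key stored by its finished children. Finished cells cease to be live.
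\end{enumerate}
By induction, a finished cell stores the largest key in its subtree. The cells that finish in a stage are exactly those whose live subtree is a path. Hence each leaf of the remaining live forest had at least two live children, and so had at least two leaves below it. The number of leaves at least halves in each stage, so no cell is live at the end.

Each cell now names its parent, and $\Delta$ wire steps carry the root's key down the tree. The owner and its ancestors are exactly the cells whose stored key equals this key. \qed
\end{proof}

\subsection{Latency Analysis}

We first show that the covers are correct, which bounds the depth of the final tree. In this subsection we assume that the draws in \Grow{} have exactly the prescribed distribution. Lemma~\ref{lem:cost} justifies this assumption.

\begin{lemma}\label{lem:violations}
There is a bound $\nu=\Theta(\lambda)$ such that, for any $T=\polylog N$, the following holds w.h.p.\ in a run of \Grow. The total weight in every funnel stays below $2^\nu$. In particular, each member of each funnel is violated in at most $\nu$ rounds.
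\end{lemma}
\begin{proof}
Fix a round $t$ and a funnel $F$ with root $X$ and height $\Delta$. Condition on the earlier rounds and on the draws of all other funnels in round $t$. Let $d^\circ$ be the labels that would result if $F$ drew nothing. These labels are now fixed, and $d^\circ\ge d_t$.

Let $Y_1,\ldots,Y_T$ be the draws of $F$, and suppose that a member $Y$ is violated. Take a path in $H_t$ that attains $d_t(Y)$. If it visited a cell $W$ on one of the paths drawn by $F$, we would have
$$
d_t(X)\le d_t(W)+\Delta\le d_t(Y)+\Delta,
$$
and $Y$ would not be violated. So it uses none of the arcs of these paths, and $d^\circ(Y)=d_t(Y)$. Consequently, for every $i$,
$$
d^\circ(Y)+\Delta<d_t(X)\le d_t(Y_i)+\Delta\le d^\circ(Y_i)+\Delta .
$$

Now let $Y$ be one more independent draw from $F$. It is violated only if it has the strictly smallest value of $d^\circ$ among $T+1$ independent, identically distributed draws. This has probability at most $1/(T+1)$. Hence the violated members carry, in expectation, at most a $1/(T+1)$ fraction of the weight of $F$.

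The initial total weight is at most $N^2$. After $T$ rounds, its expectation is therefore at most
$$
\left(1+\frac1{T+1}\right)^TN^2\le eN^2 .
$$
There are $N\polylog N$ funnels, so Markov's inequality and a union bound give the first claim. The second follows because a member violated $k$ times has weight at least $2^k$. \qed
\end{proof}

Let $\tau(Z)=\min_Y(\sigma(Y)+\dist_\Gamma(Y,Z))$. This is the label that $Z$ would receive if all edges of $\Gamma$ were available.

\begin{lemma}\label{lem:accuracy}
Suppose that the covers at scales $1,\ldots,J$ are correct and that the conclusion of Lemma~\ref{lem:violations} holds. Then, for each cell $Z$, we have $d_t(Z)\le\tau(Z)+R/2$ in at least $2T/3$ of the rounds $t$.
\end{lemma}
\begin{proof}
Let $Y$ attain $\tau(Z)$, and let $P$ be a shortest path from $Y$ to $Z$ in $\Gamma$. Its length $\ell$ satisfies $\ell\le\tau(Z)\le L$. For $i=0,\ldots,J$, cut $P$ after every $2^i$ edges into \emph{segments of level $i$}. Since $2^i$ divides $L$, there are at most $L/2^i$ of them.

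Assign a funnel to each segment, once for all rounds. For a segment from $U$ to $W$ of level $0$, use the star of $W$. At level $i\ge1$, use a tree of scale $i$ that contains both $U$ and $W$. Call the segment \emph{bad} in round $t$ if $U$ is violated in this funnel, and \emph{good} otherwise. A good segment satisfies
\begin{equation}\label{eq:good}
d_t(W)-d_t(U)\le
\begin{cases}
1 & \text{if } i=0,\\
2\alpha2^i & \text{if } i\ge1.
\end{cases}
\end{equation}
In the second case, the label of the root is at most $d_t(U)+\alpha2^i$, and $H_t$ contains the path from the root down to $W$.

Let $\Phi_t$ be the sum of $2^i$ over the segments that are bad in round $t$, where $i$ is the level of the segment. Each segment is bad in at most $\nu$ rounds, and $J+1\le\lambda$. Therefore
$$
\sum_{t=1}^T\Phi_t\le(J+1)\nu L\le\lambda\nu\alpha R .
$$
It follows that $\Phi_t>R/(8\alpha)$ in at most $8\alpha^2\nu\lambda=T/3$ rounds.

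Fix any other round. Since $\Phi_t<2^J$, every segment of level $J$ is good. For each bad segment of level $0$, select the good segment of lowest level that contains it. A selected segment has some level $i\ge1$ and contains a bad segment of level $i-1$. Discard every selected segment that lies inside a selected segment of higher level.

The remaining segments are edge-disjoint and contain all bad edges of $P$. By~\eqref{eq:good}, the label rises across each of them by at most $4\alpha2^{i-1}$. We charge this to the bad segment of level $i-1$ inside it, and no bad segment is charged twice. Across each edge outside these segments, the label rises by at most $1$. Hence
$$
d_t(Z)\le d_t(Y)+\ell+4\alpha\Phi_t\le\sigma(Y)+\ell+R/2=\tau(Z)+R/2,
$$
as claimed. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
With high probability, the covers at all scales $1,\ldots,J^*$ are correct. Each has $O(\lambda T)$ forests.
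\end{lemma}
\begin{proof}
We use induction on $J$. In the forest of round $t$, a cell $Z$ with root $X'$ has $d_t(Z)$ equal to $\sigma(X')$ plus the depth of $Z$. Thus the depth is at most $L=\alpha2^{J+1}$, and
\begin{equation}\label{eq:root}
\sigma(X')+\dist_\Gamma(X',Z)\le d_t(Z).
\end{equation}

By the choice of $\alpha$, all variables $E_Z$ are at most $L$ w.h.p., and then $\sigma(Z)=L-\lfloor E_Z\rfloor$. Fix a cell $U$. Apply Lemma~\ref{lem:shift} with $g=3R$, $j=1$ and $\mu=8R$. With probability at least $1/2$, exactly one cell $X$ satisfies
\begin{equation}\label{eq:gap}
L-\lfloor E_X\rfloor+\dist_\Gamma(X,U)\le\min_Y\bigl(L-\lfloor E_Y\rfloor+\dist_\Gamma(Y,U)\bigr)+3R .
\end{equation}
So w.h.p.\ this happens for every $U$ in at least one of the $\Theta(\lambda)$ runs. The right-hand side of~\eqref{eq:gap} is $\tau(U)+3R$.

Consider such a run and a cell $W$ with $\dist_\Gamma(U,W)\le R$. By Lemma~\ref{lem:accuracy}, there is a round $t$ in which both $U$ and $W$ have labels at most $R/2$ above their values of $\tau$. Let $X'$ be the root of $W$ in that round. Using~\eqref{eq:root} and $\tau(W)\le\tau(U)+R$,
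$$
\sigma(X')+\dist_\Gamma(X',U)\le d_t(W)+R\le\tau(U)+\tfrac52R .
$$
Hence $X'=X$. The same argument shows that the root of $U$ is $X$, so $U$ and $W$ lie in a common tree. \qed
\end{proof}

\begin{lemma}\label{lem:tree}
With high probability, the set-up ends with a unique leader and a spanning tree of links of depth at most $h=O(D\lambda^2)$.
\end{lemma}
\begin{proof}
Since $2^{J^*}\ge D$, every cell shares a tree of scale $J^*$ with $Z^*$. So every cell learns the identifier of $Z^*$, as the largest of its tree maxima. Following the named arcs up from $Z^*$ to the root of that tree and then down, we reach the cell in at most $2\alpha2^{J^*}\le4\alpha D$ arcs.

The leader reaches all of $Z^*$ within $r$ links by Lemma~\ref{lem:cells}. Each further arc adds at most $2r+1$ links by Lemma~\ref{lem:ops}. Hence the final search reaches every node within $h$ sweeps. \qed
\end{proof}

\subsection{Collision Cost Analysis}

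\begin{lemma}\label{lem:cost}
\Rehearse{} can be implemented w.h.p.\ with $S=\polylog N$ open slots and $\Ot(D)$ sweeps.
\end{lemma}
\begin{proof}
The start times of a run of \Grow{} are drawn by the centers and shared by a poll. Consider one round. There are $O(\lambda^2T)$ earlier forests, each of depth at most $L$.

To draw from a funnel, give a member of weight $w$ the largest of $w$ independent uniform numbers in $[0,1]$ as its key. The member with the largest key then has the prescribed distribution. By Lemma~\ref{lem:violations}, all total weights are $N^{O(1)}$ w.h.p. Truncating the numbers to $O(\lambda)$ bits therefore changes no winner, w.h.p. Identifiers are appended to make the keys distinct.

For the trees of a forest, the centers generate the keys and share them by a poll. One tree maximum then performs a draw in all of these trees and marks the paths from the winners to the roots. For the star of $Z$, each node of $Z$ generates $2^k$ numbers for every other cell $Y$ that meets its neighborhood, where $k$ is the number of times $Y$ has been violated in this star. One poll then performs a draw in all stars.

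Each cell now knows its in-neighbors in $H_t$. It has at most $T$ from its star and at most $T+1$ from each forest, so it can name them all. The labels and parents are found by breadth-first search in $L$ wire steps, with $Z$ joining at time $\sigma(Z)$ if it has not been reached earlier.

To detect violations, one poll tells every node the labels of the adjacent cells. In each earlier forest, at most $L$ wire steps carry the labels of the roots to their members.

By Lemmas~\ref{lem:ops} and~\ref{lem:treemax}, a round thus uses $\polylog N$ open slots and $\Ot(L)=\Ot(D)$ sweeps. There are $O(\lambda^2T)$ rounds over all runs and scales, and $T=O(\lambda^4)$. Forming the cells and completing the set-up fit within the same bounds. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:setup}.} A sweep has at most $S$ slots, so the set-up lasts $\Ot(D)$ slots by Lemma~\ref{lem:cost}. By Lemma~\ref{lem:sweep}, only the $S$ open slots can contain collisions, whether or not the set-up succeeds. Lemma~\ref{lem:tree} gives the leader and the tree.

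A single source passes its message to the leader in $h$ reverse sweeps, during which only one node sends at a time. The leader then delivers it to all nodes in $h$ sweeps. Neither part contains a collision. \qed
\medskip

We turn to \Rouse. Condition on a successful set-up and on any history up to the start of a phase with $a\ge1$ participants. Let $\mu_i=a2^{i-\lambda}$ be the expected number of tokens in epoch $i$. Activations during the phase add no participants and can only wake the leader sooner.

\begin{lemma}\label{lem:epoch}
Given that epoch $i$ is reached, it fails to wake all nodes with probability at most $e^{-\mu_i}+\mu_i/m$. Its expected number of collision slots is at most $\mu_i^2/m$.
\end{lemma}
\begin{proof}
A token with ticket $j$ leaves depth $d$ in reverse sweep $j+h-d$. By Lemma~\ref{lem:sweep}, a collision involves children of the same node, and hence tokens with the same ticket. Those tokens go no further. So the number of collision slots is at most the number of pairs of tokens with equal tickets, whose expectation is at most $\mu_i^2/m$.

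A token whose ticket is unique reaches the leader, which then wakes all nodes. No token is launched with probability at most $e^{-\mu_i}$. Otherwise, order the participants and consider the first one that launches. The probability that a later one launches with the same ticket is at most $\mu_i/m$. \qed
\end{proof}

\begin{lemma}\label{lem:phase}
The phase wakes all nodes with probability at least $1/2$. Its expected number of collision slots is $O(1/m)$.
\end{lemma}
\begin{proof}
We have $\mu_0\le1\le\mu_\lambda$, and the means double, so some epoch has $\mu_i\in[1,2]$. Since $m\ge16$, this epoch fails with probability at most $1/e+2/m\le1/2$.

An epoch with $4\le\mu_j\le m/16$ fails with probability at most $e^{-4}+1/16<1/8$. At least $\lg\min\{\mu_i,m\}-O(1)$ such epochs precede epoch $i$. Hence epoch $i$ is reached with probability $O(\min\{\mu_i,m\}^{-3})$. By Lemma~\ref{lem:epoch}, the epochs with $\mu_i\le m$ contribute
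$$
\sum_{i:\,\mu_i\le1}\frac{\mu_i^2}{m}+\sum_{i:\,1<\mu_i\le m}O\!\left(\frac1{\mu_im}\right)=O\!\left(\frac1m\right)
$$
collision slots in expectation. The remaining epochs are reached with probability $O(m^{-3})$. The whole phase has at most $3mS(\lambda+1)=O(m^2)$ slots, so they also contribute $O(1/m)$. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:wakeup}.} Nothing is sent in \Rouse{} until a phase has a participant. After the first activation or the end of the set-up, whichever is later, such a phase begins within one phase length. By Lemma~\ref{lem:phase}, wakeup then completes with probability $1$, using at most two phases in expectation.

The expected latency is $O(\lambda mS)=\Ot(D+\sqrt{\C})$, and the expected collision cost is $O(\C/m)=O(\sqrt{\C})$. The set-up adds at most $\Ot(D)$ latency and $S\C$ collision cost. \qed

\section{Lower Bound}

We first show that a single hop can force a collision, and then place such hops in series. Throughout this section we fix all random choices of the algorithm and use a random network or adversary. In parts 1 and 2 of Theorem~\ref{thm:lower}, averaging then yields a fixed network.

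\subsection{One Hop That Forces a Collision}

Let $k=128\C$ and $M=c\,\C^4$, where $c$ is a sufficiently large integer constant. A \defn{gadget} has an entry node $s$, a set $A$ of $k$ nodes adjacent to $s$, and a set $B$ of $M$ nodes. Each $v\in B$ is adjacent to two nodes $a_v,b_v\in A$, which are chosen independently and uniformly and may coincide. We call $(a_v,b_v)$ the \emph{pair} of $v$.

\begin{lemma}\label{lem:gadget}
Attach a gadget at $s$ to any fixed graph, and fix activations outside $A\cup B$. Suppose that, whatever the pairs, no node of the gadget sends in slots $1,\ldots,t_0$. With probability at least $1/2$, there is no $t\in(t_0,t_0+\C]$ for which both of the following hold:
\begin{enumerate}[leftmargin=15pt]
\item slots $t_0+1,\ldots,t$ contain no collision;
\item at least $M/2$ nodes of $B$ have received a message by the end of slot $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
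Suppose that such a $t$ exists. Let $W\subseteq B$ consist of the nodes from which a message has been received by the end of slot $t$. Only nodes of $A$ can receive from $B$, so $|W|\le k\C$. Whenever a node of $B\setminus W$ sent, none of its neighbors was listening, since a listener would have received the message or suffered a collision.

Deleting $B\setminus W$ therefore changes nothing for the other nodes through slot $t$. In particular, the slots in which each node of $A$ sends are determined by a \emph{description} consisting of $t$, $W$, and the pairs of the nodes in $W$. There are at most $\C(Mk^2+1)^{k\C}$ descriptions.

Fix a description, and with it these sending slots. For $v\in B\setminus W$ and $a\in A$, let $f_v(a)$ be the first slot in $(t_0,t]$ in which $a$ sends and in which $v$ would listen if it had heard only silence. Let $x_v$ be the fraction of nodes $a\in A$ for which $f_v(a)$ exists. In an execution with this description, two facts hold.
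\begin{itemize}[leftmargin=15pt]
\item Node $v$ receives a message by slot $t$ only if $f_v(a_v)$ or $f_v(b_v)$ exists. This condition has probability at most $2x_v$.
\item Node $v$ suffers a collision if $a_v\ne b_v$ and the two values exist and are equal. By Cauchy--Schwarz, this condition has probability at least $x_v^2/\C-1/k$.
\end{itemize}
Each condition depends only on the pair of $v$, so the conditions are independent for different $v$.

If $\sum_vx_v\le M/8$, the first condition holds for at most $M/4$ nodes in expectation. It must hold for at least $M/2-k\C\ge3M/8$ nodes. By Hoeffding's inequality, this has probability at most $e^{-M/32}$.

If $\sum_vx_v>M/8$, then $\sum_vx_v^2\ge M/64$. The second condition then fails for every $v$ with probability at most
$$
\exp\left(-\frac{M}{64\C}+\frac Mk\right)=\exp\left(-\frac{M}{128\C}\right).
$$

In both cases, the probability is at most $\exp(-c\,\C^3/128)$. The logarithm of the number of descriptions is $O(\C^2\ln(2c\,\C))$. For sufficiently large $c$, a union bound completes the proof. \qed
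\end{proof}

\subsection{The Three Settings}

\noindent{\bf Proof of Theorem~\ref{thm:lower}.}

\noindent\underline{\it Part 1.} Attach a path of $D-2$ edges to the entry of one gadget, and activate the entry before slot $1$. The latency is at least $D-2$. By Lemma~\ref{lem:gadget} with $t_0=0$, with probability at least $1/2$ either the latency exceeds $\C$ or a collision is charged. The total cost is then at least $\max\{D-2,\C\}$.
\medskip

\noindent\underline{\it Part 2.} Take $g=\lfloor D/4\rfloor$ independent gadgets with entries $s_i$ and sets $A_i,B_i$. For each $i$, let $s_{i+1}$ be a uniformly random node of $B_i$. Every node is within distance $2g$ of $s_1$, so the diameter is at most $D$. Activate $s_1$ before slot $1$. Let $\theta_1=0$, and for $i>1$ let $\theta_i$ be the slot in which $s_i$ wakes. Call gadget $i$ \emph{costly} if $\theta_{i+1}=\infty$, or if the interval $(\theta_i,\theta_{i+1}]$ has more than $\C$ slots or contains a collision.

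Condition on the first $i-1$ gadgets and on $s_i$. Since the algorithm is silent, this determines $\theta_i$, and no node of gadget $i$ sends through slot $\theta_i$. If $\theta_i=\infty$, the gadget is costly. Otherwise, consider the network with all later gadgets removed. In it, let $\theta$ be the first slot by whose end at least half of $B_i$ is awake, with $\theta=\infty$ if there is none. By Lemma~\ref{lem:gadget}, with probability at least $1/2$ either $\theta>\theta_i+\C$ or $(\theta_i,\theta]$ contains a collision.

This execution does not depend on the choice of $s_{i+1}$, and it agrees with the real one through slot $\theta_{i+1}$. So, given the pairs of gadget $i$, we have $\theta_{i+1}\ge\theta$ with probability at least $1/2$. Hence each gadget is costly with probability at least $1/4$.

The number of costly gadgets is at most $g$ and has expectation at least $g/4$. It is therefore at least $g/8$ with probability at least $1/7$. The intervals are disjoint, so the total cost is then at least $g\C/8=\Omega(D\C)$.
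\medskip

\noindent\underline{\it Part 3.} Let $q=\lceil\sqrt{\C}\rceil$. Take a star with $8q$ leaves, and attach a path of $D-1$ edges to its center. Immediately after the set-up, activate two independent, uniformly random leaves of the star, which may coincide. The latency is at least $D$.

Until the center wakes, only the activated leaves send, and they hear nothing. For a leaf $a$, let $f(a)$ be the first of the next $q$ slots in which $a$ would send if activated and in which the center would listen if it had heard only silence. Let $x$ be the fraction of leaves for which $f(a)$ exists.

If $x\le1/2$, the latency exceeds $q$ with probability at least $1/4$. Otherwise, the activated leaves are distinct and have the same value of $f$ with probability at least
$$
\frac{x^2}{q}-\frac1{8q}\ge\frac1{8q},
$$
and then the center suffers a collision. The expected total cost is thus at least $\min\{q/4,\ \C/(8q)\}=\Omega(\sqrt{\C})$, as well as at least $D$. \qed

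\section{Conclusion and Future Work}

When nodes share a clock and may communicate before they are woken, an unknown radio network can be organized in $\Ot(D)$ slots with only polylogarithmically many collision slots. This lowers the total cost of wakeup from $D\C$ to $D+\C$, and to $D+\sqrt{\C}$ once the set-up is done, up to polylogarithmic factors.

The large powers of $\log N$ in our bounds can probably be reduced, and the true number of collision slots needed for $\Ot(D)$ latency is unknown. Our sweeps also rely on nodes switching off their receivers. We do not know whether Theorem~\ref{thm:setup} remains true if overlapping transmissions are charged even at idle nodes. Finally, it is open what can be achieved when the nodes begin the set-up at adversarial times and have only local clocks.

\end{document}
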